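\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\hf}{\tfrac12}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
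\newcommand{\dd}{\,\mathrm{d}}

\title{STFT phase retrieval of bandlimited functions\\ from finitely many window positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For every non-zero compactly supported window, the magnitude of the short-time Fourier transform (STFT) determines a bandlimited signal up to global phase. The known sampled versions of this fact use infinitely many positions of the window. We ask how many are needed. For the Hann window, two positions determine every bandlimited signal, whatever its bandwidth, unless their distance is a multiple of half the window length. More generally, we classify the sets of positions that give uniqueness for every trigonometric window. The rectangular window needs infinitely many, and we find its critical hop size. Finally, we show that a fixed finite set of positions suffices for every window that agrees near the two ends of its support with non-zero quasi-polynomials, not both pure exponentials. This covers all continuous splines and the Tukey windows.
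\end{abstract}

\section{Introduction}

In ptychography and in audio processing, a window is placed on a signal, a power spectrum is recorded, and the window is moved on. Each position costs one exposure or one Fourier transform. For general signals, the windows must cover the signal and overlap, so that the phase can be passed from each section to the next \cite{JEH}. A bandlimited signal is analytic, and a single section already contains all of it. It is therefore natural to ask \emph{how many positions of a compactly supported window are needed to determine every bandlimited signal}.

For $f,\phi\in L^2(\bbR)$, we write
\[
\calF f(\xi)=\int_\bbR f(t)\rme^{-2\pi\rmi t\xi}\dd t,\qquad
\calV_\phi f(x,\omega)=\int_\bbR f(t)\overline{\phi(t-x)}\rme^{-2\pi\rmi t\omega}\dd t .
\]
The Paley--Wiener space $\PW_B$ consists of the $f\in L^2(\bbR)$ for which $\calF f$ is supported in $[-B,B]$. We regard its elements as entire functions of exponential type, and we put $\PW:=\bigcup_{B>0}\PW_B$. We write $f\sim g$ if $g=cf$ with $\abs c=1$. A non-empty set $X\subset\bbR$ of positions is \emph{determining} for a class of signals if all $f,g$ in that class satisfy
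\begin{equation}\label{eq:data}
\abs{\calV_\phi f}=\abs{\calV_\phi g}\ \text{ on } X\times\bbR\quad\Longrightarrow\quad f\sim g .
\end{equation}

Alaifari and Wellershoff \cite{AW} showed that $X=\bbR$ is determining for $\PW_B$ whenever $\phi\neq0$ has compact support. Their two examples were the rectangular window and the Hann (or Hanning) window. They also proved a sampling theorem for real signals with $X=\frac1{4B}\bbZ$. The later theorems for complex signals and the Gaussian window \cite{GL,W1} use the same $X$. For compactly supported windows, the results of Grohs, Liehr and Shafkulovska \cite{GLS} show, after a Fourier transform, that $X$ may be any set of uniqueness for integrable functions of bandwidth $2B$. All these sets are infinite.

Finite sets are known to work in other settings. For the Gaussian, whose STFT is an entire function up to a weight, three positions with rationally independent distances are determining for $L^2(\bbR)$ \cite{W2}. Chen, Lu, Sun and Zhao \cite{CLSZ} use two compactly supported windows at two positions to determine periodic and quasi-periodic signals whose period fits into the window. We know of no earlier result that gives a finite determining set for a compactly supported window and a Paley--Wiener space. We obtain such sets for large classes of windows, and they work for all bandwidths at once. Our results concern uniqueness only and make no claim about stability.

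After a translation and a dilation, we may assume that $\phi\ne0$ is supported in $I:=[-\hf,\hf]$. Then $\abs{\calV_\phi f(x,\cdot)}^2\in\PW_1$. By the Whittaker--Shannon--Kotelnikov (WSK) theorem, \emph{the set $X\times\bbR$ in \eqref{eq:data} may be replaced by $X\times\hf\bbZ$}, so all our results are sampling theorems. If $f\in\PW$ and $\calV_\phi f(x,\cdot)=0$, then $f$ vanishes on a set of positive measure, and so $f=0$. We may therefore assume that $f$ and $g$ are non-zero.

We use the notation
\[
D=\frac1{2\pi\rmi}\frac{\mathrm d}{\mathrm dt},\qquad u^*(z)=\overline{u(\bar z)},\qquad u^\#(z)=\overline{u(-\bar z)},\qquad \psi_x=\psi(\cdot-x),\qquad e_\lambda(t)=\rme^{2\pi\rmi\lambda t}.
\]
Thus $\calF(u^\#)=\overline{\calF u}$. A \emph{quasi-polynomial} is a finite sum $\sum_\lambda p_\lambda e_\lambda$ with polynomial coefficients $p_\lambda$ and real frequencies $\lambda$. It is a \emph{trigonometric polynomial} if all $p_\lambda$ are constant. The translates of a quasi-polynomial span a finite-dimensional space, which contains $e_\lambda$ whenever $p_\lambda\neq0$.

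Let $\bbK$ be the field of germs of functions that are meromorphic at $\infty$. Our main tool is the classical Borel transform \cite[Chapter 5]{Boas}. For an entire function $u$ of exponential type, we normalise it as
\[
\calC_t u(z):=\frac1{2\pi\rmi}\sum_{k\ge0}\frac{D^ku(t)}{z^{k+1}},\qquad t\in\bbR .
\]

\begin{lemma}\label{lem:borel}
Let $u,v$ be entire of exponential type, let $p,q$ be polynomials and let $s,t\in\bbR$.
\begin{enumerate}
\item[(a)] $\calC_tu\in\bbK$, and $\calC_tu=0$ only if $u=0$. Moreover, $\calC_t(u^\#)=-(\calC_{-t}u)^*$.
\item[(b)] For large $\abs z$, we have $\int_s^t u(y)\rme^{-2\pi\rmi yz}\dd y=\rme^{-2\pi\rmi sz}\calC_su(z)-\rme^{-2\pi\rmi tz}\calC_tu(z)$.
\item[(c)] $\calC_t(p(D)u)$ equals $p\,\calC_tu$ minus its polynomial part. In particular, if $p\,\calC_tu-q\,\calC_tv$ is a polynomial, then $p(D)u=q(D)v$.
\item[(d)] The functions $e_c$, $c\in\bbR$, are linearly independent over $\bbK$.
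\end{enumerate}
\end{lemma}

\noindent
The proof is in Appendix \ref{app:borel}. Our counterexamples rest on the simplest case of the classical zero flipping \cite{Hofstetter,Walther}.

\begin{lemma}\label{lem:flip}
Let $w\in\PW$ be non-zero. Then $w+w'\not\sim w-w'$. If $w$ vanishes at both endpoints of a bounded interval $J$, then $\abs{\calF((w+w')\chi_J)}=\abs{\calF((w-w')\chi_J)}$.
\end{lemma}

\begin{proof}
We have $\calF(w\pm w')=(1\pm2\pi\rmi\xi)\calF w$. Integration by parts gives $\calF((w\pm w')\chi_J)=(1\pm2\pi\rmi\xi)\calF(w\chi_J)$.
\end{proof}

\paragraph{Outline}
Section \ref{sec:trig} treats windows that are trigonometric polynomials on $I$. We describe the ambiguities left by one position (Subsection \ref{ssec:one}). We then classify all determining sets, first for windows with at least two frequencies (Subsection \ref{ssec:two}) and then for the rectangular window (Subsection \ref{ssec:rect}). In Section \ref{sec:general}, the window is prescribed only near the ends of $I$. We convert the measurements into linear differential equations (Subsection \ref{ssec:ends}) and deduce that an explicit finite number of positions suffices (Subsection \ref{ssec:finite}). Section \ref{sec:examples} applies the results to standard windows.

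\section{Trigonometric windows}\label{sec:trig}

\subsection{Using a single position}\label{ssec:one}

A compactly supported function usually shares its Fourier magnitude with uncountably many essentially different functions, because any set of non-real zeros of its Fourier transform can be flipped. It is known that the behaviour at the ends of the support restricts these flips; see the survey \cite{KST}. For functions of exponential type, only finitely many flips and a reflection remain.

\begin{lemma}\label{lem:one}
Let $u,v$ be non-zero entire functions of exponential type with $\abs{\calF(u\chi_I)}=\abs{\calF(v\chi_I)}$ on $\bbR$. Then there is a rational function $r=q/p$ with $rr^*=1$ such that, for $u_0=u$ or for $u_0=u^\#$,
\begin{equation}\label{eq:one}
\calC_{\pm1/2}v=r\,\calC_{\pm1/2}u_0\qquad\text{and}\qquad p(D)v=q(D)u_0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $a_u=\calC_{-1/2}u$ and $b_u=\calC_{1/2}u$. By Lemma \ref{lem:borel}(b), the entire function $U=\calF(u\chi_I)$ satisfies, for large $\abs z$,
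\[
U=e_{1/2}a_u-e_{-1/2}b_u,\qquad UU^*=a_ua_u^*+b_ub_u^*-e_1a_ub_u^*-e_{-1}a_u^*b_u .
\]
The same formulas hold for $V=\calF(v\chi_I)$, and $UU^*=VV^*$. Lemma \ref{lem:borel}(d) gives
\[
a_ub_u^*=a_vb_v^*,\qquad a_ua_u^*+b_ub_u^*=a_va_v^*+b_vb_v^* .
\]
The pairs $(a_ua_u^*,b_ub_u^*)$ and $(a_va_v^*,b_vb_v^*)$ thus have the same sum and the same product in the field $\bbK$. They therefore agree up to order. Replacing $u$ by $u^\#$ replaces $(a_u,b_u)$ by $(-b_u^*,-a_u^*)$, so we may assume that $a_ua_u^*=a_va_v^*$.

Now $r:=a_v/a_u\in\bbK$ satisfies $rr^*=1$ and $b_v^*=b_u^*/r=(rb_u)^*$. Hence $b_v=rb_u$ and $V=rU$ for large $\abs z$. So $r=V/U$ is meromorphic on the whole Riemann sphere, and is rational. The differential equation follows from Lemma \ref{lem:borel}(c).
\end{proof}

For the rest of this section, let $\overline\phi=\psi\chi_I$ with a trigonometric polynomial $\psi\ne0$. Suppose that $f,g\in\PW$ are non-zero and $\abs{\calV_\phi f(x,\cdot)}=\abs{\calV_\phi g(x,\cdot)}$. Applying the lemma to $u=f(\cdot+x)\psi$ and $v=g(\cdot+x)\psi$, we find a rational function $r_x$, unimodular on $\bbR$, such that
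\begin{equation}\label{eq:types}
\calF(g\psi_x)=r_x\,\calF(f\psi_x)\qquad\text{or}\qquad \calF(g\psi_x)=r_x\,e_{-2x}\,\overline{\calF(f\psi_x)} .
\end{equation}
We call $x$ \emph{direct} in the case $u_0=u$ and \emph{mirrored} in the case $u_0=u^\#$. A similar alternative, with constant $r_x$, arises for two windows in \cite[Lemma 3.2]{CLSZ}.

\subsection{Reconstruction from two positions}\label{ssec:two}

To compare two positions, we need to divide by $\psi$ on the Fourier side. Let $\calM$ be the space of measurable functions on $\bbR$, modulo null sets, that vanish on some left half-line. Let $T_\lambda U=U(\cdot-\lambda)$. A \emph{translation series} is an operator $\sum_{\lambda\in\bbR}m_\lambda T_\lambda$ on $\calM$ whose coefficients $m_\lambda$ are meromorphic on $\bbC$, with only finitely many non-zero terms in each left half-line. Sums and compositions of translation series are again translation series, since $T_\lambda m=m(\cdot-\lambda)T_\lambda$. (They are series of Mal'cev--Neumann type.) For a trigonometric polynomial $\theta=\sum c_\lambda e_\lambda$, put $[\theta]=\sum c_\lambda T_\lambda$, so that $\calF(f\theta)=[\theta]\calF f$.

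\begin{lemma}\label{lem:series}
Two translation series that agree on one non-zero element of $\calM$ have the same coefficients. If $\theta\ne0$ has lowest frequency $\lambda_0$, then $[\theta]$ is invertible, and its inverse is a translation series with constant coefficients and lowest index $-\lambda_0$.
\end{lemma}

\noindent
The proof is in Appendix \ref{app:series}. The exceptional distances between positions are described by the sets
\begin{align*}
P&:=\{h\in\bbR \mid \psi_h\text{ is a constant multiple of }\psi\},\\
M&:=\{h\in\bbR \mid \psi_h\psi^\#\text{ is a constant multiple of }(\psi_h)^\#\psi\}.
\end{align*}
Both contain $0$. Suppose that the highest and lowest frequencies of $\psi$ differ by $\Delta>0$. Then $P$ is a subgroup of $\frac1\Delta\bbZ$. Also $M\subset\frac1{2\Delta}\bbZ$, because $(\psi_h)^\#\psi$ is the translate of $\psi_h\psi^\#$ by $-h$. If $\psi$ is real and even, then $M=\hf P$.

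\begin{theorem}\label{thm:trig}
Let $\overline\phi=\psi\chi_I$, where $\psi$ is a trigonometric polynomial with at least two frequencies. For a non-empty set $X\subset\bbR$, these statements are equivalent:
\begin{enumerate}
\item $X$ is determining for $\PW$.
\item There are no $x\in X$ and $h\in M$ with $X\setminus\{x\}\subset x+h+P$.
\end{enumerate}
In particular, one position never suffices, and two positions $x,y$ suffice if and only if neither $x-y$ nor $y-x$ lies in the discrete set $M$.
\end{theorem}

\begin{proof}
Suppose first that $f\not\sim g$ have the same measurements on $X\times\bbR$. Every $x\in X$ is direct or mirrored. If $x$ is direct, then $r_x$ is not constant, since otherwise $f\sim g$. A non-constant rational function has no non-zero period.

Fix $x,y\in X$ and put
\[
U=\calF(f\psi_x),\qquad V=\calF(g\psi_x),\qquad K=[\psi_y][\psi_x]^{-1}=\sum_{\lambda\ge0}k_\lambda T_\lambda,\qquad \overline K=\sum_{\lambda\ge0}\overline{k_\lambda}T_\lambda .
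\]
Then $k_0\neq0$, $\calF(f\psi_y)=KU$ and $\calF(g\psi_y)=KV$.

\emph{Case 1: $x$ and $y$ are direct.} By \eqref{eq:types}, $Kr_xU=r_yKU$. Lemma \ref{lem:series} gives $k_\lambda r_x(\cdot-\lambda)=k_\lambda r_y$ for all $\lambda$. Taking $\lambda=0$ shows that $r_x=r_y$, and then $k_\lambda=0$ for all $\lambda>0$. Hence $\psi_y=k_0\psi_x$, that is, $y-x\in P$.

\emph{Case 2: $x$ and $y$ are mirrored.} Now $Kr_xe_{-2x}\overline U=r_ye_{-2y}\overline K\,\overline U$. Comparing the coefficients of $T_0$ shows that $e_{2(y-x)}$ is rational. Hence $x=y$.

\emph{Case 3: $x$ is mirrored and $y$ is direct.} After translating $f$ and $g$, we may assume that $x=0$. Then $V=r_0\overline U$ and $KV=r_yKU$. The first equation gives $\overline U=r_0^{-1}V$ and $\overline V=r_0^{-1}U$. The complex conjugate of the second equation therefore reads
\[
\overline Kr_0^{-1}V=r_y\overline Kr_0^{-1}U .
\]
With $A:=\overline Kr_0^{-1}K^{-1}$, this says that $Ar_y(KU)=r_yA(KU)$. By Lemma \ref{lem:series}, the coefficients of $A$ satisfy $m_\lambda r_y(\cdot-\lambda)=m_\lambda r_y$. So $m_\lambda=0$ for $\lambda\neq0$, and $\overline Kr_0^{-1}=m_0K$. In terms of coefficients,
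\[
\overline{k_\lambda}=k_\lambda\,m_0(\xi)\,r_0(\xi-\lambda)\qquad\text{for all }\lambda .
\]
The equation for $\lambda=0$ gives $m_0=c/r_0$ with $c=\overline{k_0}/k_0$. Letting $\xi\to\infty$ in the others gives $\overline K=cK$. Series with constant coefficients commute, and $\overline{[\theta]}=[\theta^\#]$. Hence $(\psi_y)^\#\psi=c\,\psi_y\psi^\#$, that is, $y-x\in M$.

If all positions are direct, Case 1 shows that statement 2 fails with $h=0$. The same choice works if $X$ is a single point. Otherwise, by Case 2, one position $x$ is mirrored and all others are direct. If $y$ is one of the others, Cases 1 and 3 show that statement 2 fails with $h=y-x$.

Conversely, suppose that statement 2 fails, say with $x=0$. Since $P$ is a discrete group, some non-zero $s\in\PW$ vanishes on $h+P\pm\hf$: multiply any non-zero element of $\PW$ by two suitable sines. Put $\theta=\psi_h$ and
\[
w=(\theta\theta^\#)^2ss^\#,\qquad f=\frac{w+w'}\theta,\qquad g=\frac{w-w'}\theta .
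\]
The factor $\theta$ cancels, so $f,g\in\PW$. For $y\in h+P$, the function $\psi_y$ is a multiple of $\theta$ and $w(y\pm\hf)=0$. By Lemma \ref{lem:flip}, $f\not\sim g$, and the measurements agree at all these $y$.

It remains to check the position $0$. Since $w^\#=w$, we have $(w')^\#=-w'$ and thus $g\theta=f^\#\theta^\#$. Since $h\in M$, we have $\theta^\#\psi=c\,\theta\psi^\#$, and applying $\#$ to this identity shows that $\abs c=1$. Therefore $g\psi=c(f\psi)^\#$, and the measurements agree at $0$.
\end{proof}

\begin{remark}
The two windows in Theorem \ref{thm:trig} need not overlap, and they may be arbitrarily far apart. If $\psi$ is real, the counterexamples can be chosen real, so the classification is the same for real signals.
\end{remark}

\subsection{Reconstruction with the rectangular window}\label{ssec:rect}

If $\psi$ has only one frequency, a shift in $\omega$ reduces the problem to $\phi=\chi_I$. Here the answer depends on the bandwidth, and it can be stated in terms of linear sampling. A set is a \emph{set of uniqueness} for $\PW_B$ if no non-zero element of $\PW_B$ vanishes on it. Given $X$, let
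\[
E:=\{y\pm\hf\mid y\in X\},\qquad E_x:=\{y\pm\hf\mid y\in X,\ y\ne x\}.
\]

\begin{theorem}\label{thm:rect}
Let $\phi=\chi_I$ and $B>0$. For a non-empty set $X\subset\bbR$, these statements are equivalent:
\begin{enumerate}
\item $X$ is determining for $\PW_B$.
\item $E$ and all the sets $E_x\cup(2x-E_x)$, $x\in X$, are sets of uniqueness for $\PW_B$.
\end{enumerate}
In particular, no finite set is determining.
\end{theorem}

\begin{proof}
If a non-zero $w\in\PW_B$ vanishes on $E$, then the pair $w\pm w'$ violates statement 1, by Lemma \ref{lem:flip}. Suppose next that a non-zero $v\in\PW_B$ vanishes on $E_x\cup(2x-E_x)$, say with $x=0$. One of $v+v^\#$ and $\rmi(v-v^\#)$ is non-zero; call it $w$. It vanishes on $E_0$ and satisfies $w-w'=(w+w')^\#$. So the pair $w\pm w'$ again violates statement 1.

Now assume statement 2, so that $X$ is infinite, and let $f\not\sim g$ in $\PW_B$ have the same measurements. Case 2 of the previous proof is also valid for $\psi=1$, so at most one position is mirrored. At each direct position, $\calF g=r_x\calF f$. Hence $r_x=r$ is non-constant and independent of $x$. After multiplying $g$ by a phase, we have $r(\infty)=1$. Then $r=p^*/p$, where $p$ is monic of degree $m\ge1$ and coprime to $p^*$. In particular, $p$ has no real zeros. Thus there is a non-zero $w\in\PW_B$ with
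\[
f=p(D)w,\qquad g=p^*(D)w .
\]

Let $t=x\pm\hf$ with $x$ direct. By Lemma \ref{lem:borel}(c), $\calC_tf=p\,\calC_tw-q_1$ and $\calC_tg=p^*\calC_tw-q_2$, with polynomials $q_1,q_2$ of degree less than $m$. By \eqref{eq:one}, $p\,\calC_tg=p^*\calC_tf$. So $pq_2=p^*q_1$, and coprimality forces $q_1=0$. This means that $\calC_tw=O(z^{-m-1})$, so $w$ has a zero of order at least $m$ at $t$.

Since $w$ cannot vanish on all of $E$, some position is mirrored, say $0$. If $m\ge2$, choose distinct $t_1,t_2\in E_0$. Then $w(t)(t^2-\frac14)/((t-t_1)(t-t_2))$ belongs to $\PW_B$ and vanishes on $E$, which is impossible. Hence $p(z)=z-\zeta$ with $\zeta\notin\bbR$, and
\[
f=(D-\zeta)w,\qquad g^\#=(D-\zeta)w^\#,\qquad g=(D-\bar\zeta)w,\qquad f^\#=(D-\bar\zeta)w^\# .
\]
For $t=\pm\hf$, we have $\calC_tg=r_0\calC_t(f^\#)$. By Lemma \ref{lem:borel}(a), also $\calC_tf=r_0\calC_t(g^\#)$. By Lemma \ref{lem:borel}(c), these two equations read
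\[
(z-\eta)\bigl(\calC_tw-r_0\calC_t(w^\#)\bigr)(z)=\frac{w(t)-r_0(z)w^\#(t)}{2\pi\rmi},\qquad \eta\in\{\bar\zeta,\zeta\}.
\]
As $\zeta\ne\bar\zeta$, both sides vanish. If $r_0$ is not constant, then $w(\pm\hf)=0$, and $w$ vanishes on $E$. If $r_0$ is constant, then $w=r_0w^\#$, and $w$ vanishes on $E_0\cup(-E_0)$. Both conclusions contradict statement 2.
\end{proof}

\section{Windows with quasi-polynomial ends}\label{sec:general}

\subsection{Using the ends of the window}\label{ssec:ends}

We now let $\phi\in L^2(\bbR)$ be supported in $I$ and assume only that, for some $\epsilon\in(0,\hf)$,
\begin{equation}\label{eq:ends}
\overline\phi=\psi\ \text{ on }(-\hf,-\hf+\epsilon),\qquad \phi=\tilde\psi\ \text{ on }(\hf-\epsilon,\hf),
\end{equation}
where $\psi$ and $\tilde\psi$ are non-zero quasi-polynomials. In between, the window is arbitrary. Lemma \ref{lem:one} no longer applies, but one of the identities in its proof survives. For non-zero $f\in\PW$, define non-zero elements of $\bbK$ by
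\[
a^f_x(z):=\calC_{x-1/2}(f\psi_x)(z),\qquad \tilde a^f_x(z):=\calC_{x+1/2}(f^*\tilde\psi_x)(-z).
\]

\begin{lemma}\label{lem:ends}
If $\abs{\calV_\phi f(x,\cdot)}=\abs{\calV_\phi g(x,\cdot)}$, then $a^f_x\tilde a^f_x=a^g_x\tilde a^g_x$.
\end{lemma}

\begin{proof}
We may assume that $x=0$. The measurements determine the autocorrelation of $u=f\overline\phi$. For $0<s<\epsilon$, Taylor expansion and the beta integral give
\[
\int_\bbR u(t)\overline{u(t+1-s)}\dd t=\int_0^s(f\psi)(-\hf+y)\,(f^*\tilde\psi)(\hf-(s-y))\dd y=\sum_{m\ge0}\gamma_m\frac{(2\pi\rmi)^ms^{m+1}}{(m+1)!},
\]
where $\gamma_m=\sum_{j+k=m}(-1)^kD^j(f\psi)(-\hf)\,D^k(f^*\tilde\psi)(\hf)$. So the measurements determine all $\gamma_m$, and with them $a^f_0\tilde a^f_0=\frac1{4\pi^2}\sum_m\gamma_mz^{-m-2}$.
\end{proof}

Let $\calS$ be the span of the functions $x\mapsto\psi(t-x)$ and $x\mapsto\tilde\psi(t-x)$, $t\in\bbR$. Let $\calP$ be the span of all products of two elements of $\calS$. Put
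\[
n:=\dim\calS,\qquad d:=\dim\calP .
\]
We call a finite set $X\subset\bbR$ \emph{admissible} if no non-zero element of $\calP$ vanishes at $d$ consecutive points of $X$. The next lemma is the main step. It turns sufficiently many of the quadratic identities of Lemma \ref{lem:ends} into linear equations that hold at \emph{every} position.

\begin{lemma}\label{lem:linear}
Let $X$ be admissible with at least $(4n+1)d$ points. Let $f,g\in\PW$ be non-zero with $\abs{\calV_\phi f}=\abs{\calV_\phi g}$ on $X\times\bbR$. Then there are polynomials $\alpha(x,z)$ and $\beta(x,z)$ in $z$, with coefficients in $\calS$ and not both zero, such that for all $x\in\bbR$,
\begin{align}
\alpha(x,D)(f\psi_x)&=\beta(x,D)(g\psi_x),\label{eq:left}\\
\beta(x,-D)(f^*\tilde\psi_x)&=\alpha(x,-D)(g^*\tilde\psi_x).\label{eq:right}
\end{align}
\end{lemma}

\begin{proof}
We work in the field $\bbG$ of germs of functions that are meromorphic on some set $\{z\in\bbC\mid\abs z>R\}$. It contains $\bbK$, the field $\bbF$ of functions meromorphic on $\bbC$, and the ring $\bbE$ of finite sums $\sum_ck_ce_c$ with $k_c\in\bbK$ and $c\in\bbR$. Note that $\bbK\cap\bbF=\bbC(z)$. Fix bases of $\calS$ and $\calP$. We write $\calS_\bbG$, $\calP_\bbE$ and so on for the linear combinations of the basis functions with coefficients in the indicated ring. By admissibility, evaluation of $\calP$ at $d$ consecutive points of $X$ is given by an invertible complex matrix. So no non-zero element of $\calP_\bbG$ vanishes at such points.

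\emph{Step 1: a linear relation.} Put $A^f_x=e_{-x}a^f_x$ and $\tilde A^f_x=e_x\tilde a^f_x$, and let
\[
\sigma^f(x)(z)=\calC_{-1/2}(f\psi_x)(z),\qquad\tilde\sigma^f(x)(z)=\calC_{1/2}(f^*\tilde\psi_x)(-z).
\]
We use the same notation for $g$. If $(s_j)$ is the basis of $\calS$, then $\psi_x=\sum_js_j(x)\theta_j$ with quasi-polynomials $\theta_j$, and likewise for $\tilde\psi_x$. Hence $\sigma^f,\tilde\sigma^f\in\calS_\bbK$. By Lemma \ref{lem:borel}(b), the differences $A^f_x-\sigma^f(x)$ and $\tilde A^f_x-\tilde\sigma^f(x)$ are entire.

Let $W$ be a complex matrix acting on $\bbC^X$ with kernel $\calP|_X$. Define a $\bbG$-linear map on $\calS_\bbG^4$ by
\[
\calL(\alpha,\beta,\tilde\alpha,\tilde\beta)=W\bigl(\alpha(x)A^f_x-\beta(x)A^g_x+\tilde\alpha(x)\tilde A^f_x-\tilde\beta(x)\tilde A^g_x\bigr)_{x\in X}.
\]
The entries of its matrix lie in $\bbE$. They also lie in $\bbF$: since $W$ annihilates products of two elements of $\calS_\bbG$, we may replace $A^f_x$ by $A^f_x-\sigma^f(x)$, and similarly in the other three terms. We have
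\[
A^f_x\tilde A^f_x=\tilde\sigma^f(x)A^f_x+\sigma^f(x)\tilde A^f_x-\sigma^f(x)\tilde\sigma^f(x)+\bigl(A^f_x-\sigma^f(x)\bigr)\bigl(\tilde A^f_x-\tilde\sigma^f(x)\bigr).
\]
Subtract the same identity for $g$ and apply $W$. The left-hand sides cancel by Lemma \ref{lem:ends}, and we find that the vector $\calL(\tilde\sigma^f,\tilde\sigma^g,\sigma^f,\sigma^g)$ has entries in $\bbF$.

Suppose that $\calL$ were injective. Then it would have a left inverse over $\bbF$, so that $\sigma^f\in\calS_\bbF$. Thus $\calC_{-1/2}(f\psi_x)$ would be rational for every $x\in\bbR$. The same would hold for $\calC_{-1/2}(fe_\lambda)$, where $\lambda$ is a frequency of $\psi$. By Lemma \ref{lem:borel}(c), we would have $p(D)(fe_\lambda)=0$ for some polynomial $p\ne0$. This is impossible for non-zero $f\in L^2(\bbR)$.

So $\calL$ has a non-zero kernel vector, which we may take in $\calS_\bbE^4$ by clearing denominators. For this vector, there is $\Gamma\in\calP_\bbE$ with
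\begin{equation}\label{eq:three}
e_{-x}\bigl(\alpha(x)a^f_x-\beta(x)a^g_x\bigr)+e_x\bigl(\tilde\alpha(x)\tilde a^f_x-\tilde\beta(x)\tilde a^g_x\bigr)=\Gamma(x),\qquad x\in X.
\end{equation}

\emph{Step 2: separating the three terms.} We use a Newton polygon argument. By Lemma \ref{lem:borel}(d), a non-zero vector $v$ over $\bbE$ has a unique expansion $\sum_ce_cv_c$ with vectors $v_c$ over $\bbK$. Call the smallest $c$ with $v_c\ne0$ the \emph{order} of $v$, and write $v^\circ$ for this $v_c$. The zero vector has order $+\infty$.

Let $c_1,c_2,c_3$ be the orders of $(\alpha,\beta)$, $(\tilde\alpha,\tilde\beta)$ and $\Gamma$. The minimum of $c_1-x$, $c_2+x$ and $c_3$ is finite, and it is attained more than once for at most two values of $x$. The remaining $x$ form three intervals, possibly empty, according to which number is smallest. At the points of $X$ in these intervals, the lowest term of \eqref{eq:three} gives, respectively,
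\[
\alpha^\circ(x)a^f_x=\beta^\circ(x)a^g_x,\qquad \tilde\alpha^\circ(x)\tilde a^f_x=\tilde\beta^\circ(x)\tilde a^g_x,\qquad \Gamma^\circ(x)=0 .
\]
Here $(\alpha^\circ,\beta^\circ)$ stands for $(\alpha,\beta)^\circ$, and likewise with tildes. The third interval contains at most $d-1$ points of $X$. So the first two contain at least $4nd-1$ points together, and one of them contains at least $2nd$. By Lemma \ref{lem:ends}, the second equation is equivalent to $\tilde\beta^\circ(x)a^f_x=\tilde\alpha^\circ(x)a^g_x$. In either case, there is a block of $2nd$ consecutive points of $X$ on which the system
\begin{equation}\label{eq:system}
\alpha(x)a^f_x=\beta(x)a^g_x
\end{equation}
has a non-zero solution $(\alpha,\beta)\in\calS_\bbK^2$.

\emph{Step 3: a rational solution.} For $0\le j\le2n$, let $Y_j$ consist of the $jd$ largest points of this block. Let $Z_j\subset\calS_\bbK^2$ be the space of solutions of \eqref{eq:system} on $Y_j$. These spaces decrease, with $\dim Z_0=2n$ and $\dim Z_{2n}\ge1$. Hence $Z_{j-1}=Z_j=:Z\neq\{0\}$ for some $j\ge1$. Let
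\[
Z':=\bigl\{(\alpha,\beta)\in\calS_\bbG^2\bigm|\bigl(\alpha(x)A^f_x-\beta(x)A^g_x\bigr)_{x\in Y_j}\in\calP_\bbG|_{Y_j}\bigr\}.
\]
As in Step 1, $Z'$ is the kernel of a matrix with entries in $\bbE\cap\bbF$. It contains $Z$, and we claim that it is the $\bbG$-span of $Z$.

Suppose not, and let $C$ be a complement of $Z$ in $\calS_\bbK^2$. Then $Z'$ meets the $\bbG$-span of $C$ non-trivially. In a basis of $C$, this intersection is the kernel of a matrix over $\bbE$. It therefore contains a non-zero $\bbE$-linear combination $(\alpha,\beta)$ of vectors in $C$, and $(\alpha,\beta)^\circ\in C\setminus\{0\}$. This pair satisfies \eqref{eq:three} on $Y_j$, with $\tilde\alpha=\tilde\beta=0$ and some $\Gamma\in\calP_\bbE$. Repeat the comparison of Step 2 with the new orders $c_1$ and $c_3$. At most $d-1$ points of $Y_j$ satisfy $x<c_1-c_3$, and at most one satisfies $x=c_1-c_3$. So $x>c_1-c_3$ on $Y_{j-1}$, which gives $(\alpha,\beta)^\circ\in Z_{j-1}=Z$. This contradiction proves the claim.

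Thus $Z'$ has one basis with coordinates in $\bbK$ and another with coordinates in $\bbF$. Its basis in reduced row echelon form is unique, so it has coordinates in $\bbK\cap\bbF=\bbC(z)$. Clearing denominators, we obtain a non-zero solution $(\alpha,\beta)$ of \eqref{eq:system} on $Y_j$ that is polynomial in $z$.

\emph{Step 4: all positions.} By Lemma \ref{lem:ends}, this solution also satisfies $\beta(x)\tilde a^f_x=\alpha(x)\tilde a^g_x$ on $Y_j$. Lemma \ref{lem:borel}(c) now gives \eqref{eq:left} and \eqref{eq:right} for $x\in Y_j$. Evaluated at a fixed time $t$, both sides of these equations belong to $\calP$ as functions of $x$. Since $Y_j$ contains $d$ consecutive points of $X$, the equations hold for all $x\in\bbR$.
\end{proof}

\subsection{Reconstruction from finitely many positions}\label{ssec:finite}

It remains to compare the leading terms in $x$ of equations \eqref{eq:left} and \eqref{eq:right}.

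\begin{theorem}\label{thm:general}
Let $\phi\in L^2(\bbR)$ be supported in $I$ and satisfy \eqref{eq:ends}, where $\psi$ and $\tilde\psi$ are non-zero quasi-polynomials that are not both of the form $ce_\lambda$. Let $X$ be an admissible set with at least $(4n+1)d$ points. For $f,g\in\PW$, these statements are equivalent:
\begin{enumerate}
\item $f\sim g$.
\item $\abs{\calV_\phi f}=\abs{\calV_\phi g}$ on $X\times\hf\bbZ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement 1 clearly implies statement 2. Assume statement 2 with $f,g\ne0$. The measurements then agree on $X\times\bbR$, and Lemma \ref{lem:linear} provides $\alpha$ and $\beta$. Regard the pair $(\alpha,\beta)$ as a quasi-polynomial in $x$, and write its term of highest frequency as
\[
\rme^{2\pi\rmi\mu x}\bigl((\alpha_0,\beta_0)x^m+(\alpha_1,\beta_1)x^{m-1}+\cdots\bigr),\qquad \alpha_j,\beta_j\in\bbC[z].
\]
Here $(\alpha_0,\beta_0)\ne0$, and $(\alpha_1,\beta_1)=0$ if $m=0$. Let $k$ and $\tilde k$ be the degrees of the polynomial coefficients of the lowest frequencies of $\psi$ and $\tilde\psi$.

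We first use \eqref{eq:left} alone. It is unchanged if we replace $(f,g,\psi)$ by $(fe_\lambda,ge_\lambda,\psi e_{-\lambda})$ or multiply $\psi$ by a non-zero constant. So we may assume that the lowest frequency of $\psi$ is $0$ and that
\[
\psi_x(t)=x^k+(c-kt)x^{k-1}+\cdots
\]
up to terms of negative frequency in $x$, where $c=0$ if $k=0$. The coefficients of $\rme^{2\pi\rmi\mu x}x^{m+k}$ and $\rme^{2\pi\rmi\mu x}x^{m+k-1}$ in \eqref{eq:left} give
\[
\alpha_0(D)f=\beta_0(D)g,\qquad \alpha_1(D)f-k\alpha_0(D)(tf)=\beta_1(D)g-k\beta_0(D)(tg).
\]
By the first equation, $\alpha_0$ and $\beta_0$ are both non-zero, and
\begin{equation}\label{eq:r}
\calF g=r\,\calF f,\qquad r:=\alpha_0/\beta_0 .
\end{equation}
Since $p(D)(tf)=t\,p(D)f+\frac1{2\pi\rmi}p'(D)f$, the second equation becomes
\[
\Bigl(\alpha_1-\frac k{2\pi\rmi}\alpha_0'\Bigr)\calF f=\Bigl(\beta_1-\frac k{2\pi\rmi}\beta_0'\Bigr)\calF g .
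\]
We divide by $\alpha_0\calF f=\beta_0\calF g$, which is non-zero on a set of positive measure. This gives an identity of rational functions:
\begin{equation}\label{eq:logder}
\frac{\alpha_1}{\alpha_0}-\frac{\beta_1}{\beta_0}=\frac k{2\pi\rmi}\,\frac{r'}r .
\end{equation}

We claim that \emph{$r$ is constant if $k=0$ and $\psi$ has a second frequency}. Let $\eta$ be the smallest positive frequency of $\psi$, and let $\xi_0$ be the common left endpoint of the supports of $\calF f$ and $\calF g$. On $(-\infty,\xi_0+\eta)$, the distributions $\calF(f\psi_x)$ and $\calF(g\psi_x)$ equal $\calF f$ and $\calF g$. So \eqref{eq:left} and \eqref{eq:r} imply that $\alpha(x,\cdot)\beta_0=\beta(x,\cdot)\alpha_0$ for all $x$. Applying $\beta_0(D)$ to \eqref{eq:left}, we get
\[
\beta(x,\cdot)\bigl(\alpha_0\calF(f\psi_x)-\beta_0\calF(g\psi_x)\bigr)=0 .
\]
For all $x$ outside a discrete set, the polynomial $\beta(x,\cdot)$ is non-zero, so the distribution in brackets has finite support. The corresponding $\psi_x$ span the same finite-dimensional space as all translates of $\psi$, and this space contains $e_\eta$. Hence the $L^2$ function $\alpha_0T_\eta\calF f-\beta_0T_\eta\calF g$ has finite support and must vanish. By \eqref{eq:r}, $r=r(\cdot-\eta)$, which proves the claim.

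Equation \eqref{eq:right} has the same form as \eqref{eq:left}, with $(\beta(x,-z),\alpha(x,-z))$ in place of $(\alpha(x,z),\beta(x,z))$ and thus with $1/r(-z)$ in place of $r(z)$. So $r$ is also constant if $\tilde k=0$ and $\tilde\psi$ has a second frequency. The counterpart of \eqref{eq:logder} is
\[
\frac{\beta_1}{\beta_0}-\frac{\alpha_1}{\alpha_0}=\frac{\tilde k}{2\pi\rmi}\,\frac{r'}r .
\]
Adding this to \eqref{eq:logder} yields $(k+\tilde k)r'=0$. If $k+\tilde k>0$, then $r$ is constant. If $k=\tilde k=0$, then by hypothesis $\psi$ or $\tilde\psi$ has a second frequency, and $r$ is again constant. Thus $g=rf$, and the equality of the measurements forces $\abs r=1$.
\end{proof}

\begin{remark}\label{rem:general}
\leavevmode
\begin{enumerate}
\item If $\psi$ and $\tilde\psi$ are polynomials and $k$ is the larger degree, then $n=k+1$ and $d=2k+1$, and every finite set is admissible.
\item An arithmetic progression with step $h$ is admissible if $h(\mu-\mu')\notin\bbZ$ for all distinct frequencies $\mu,\mu'$ occurring in $\calP$. This excludes only a discrete set of $h$. Indeed, $\calP$ is translation invariant, so its elements satisfy a linear recurrence of order $d$ along the progression. An element with $d$ consecutive zeros thus vanishes on an infinite progression. It is then zero, because the numbers $\rme^{2\pi\rmi h\mu}$ are distinct.
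\item The hypothesis on $\psi$ and $\tilde\psi$ cannot be dropped. Let $\phi$ be a step function, let $X$ be finite, and choose a non-zero $w\in\PW_B$ that vanishes at all jumps of the windows $\phi(\cdot-x)$, $x\in X$. The computation in Lemma \ref{lem:flip} shows that $w+w'$ and $w-w'$ have the same measurements.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

We apply the theorems to some standard windows \cite{Harris}, all scaled to length one.

The \emph{Hann window} is given by $\psi(t)=\cos^2(\pi t)$, for which $P=\bbZ$ and $M=\hf\bbZ$. By Theorem \ref{thm:trig}, the samples
\[
\abs{\calV_\phi f(x,\tfrac j2)},\quad\abs{\calV_\phi f(y,\tfrac j2)},\qquad j\in\bbZ,
\]
determine every $f\in\PW$ up to global phase if and only if $x-y\notin\hf\bbZ$. With an overlap of $75\%$, two consecutive positions are enough. With an overlap of $50\%$, three consecutive positions fail and four suffice. The Hamming, Blackman and sine windows have the same sets $P$ and $M$, so these conclusions hold for them as well.

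\begin{example}
Let $s\in\PW$ be real, odd and non-zero, and put
\[
f(t)=\bigl(s(t)+s'(t)\bigr)\sin(\pi t)+3\pi s(t)\cos(\pi t),\qquad g(t)=f(-t).
\]
With $w(t)=s(t)\sin^3(\pi t)$, we have $f\sin^2(\pi\cdot)=w+w'$ and $g\sin^2(\pi\cdot)=w-w'$. So $f\not\sim g$, although the Hann measurements agree at all positions in $\{0\}\cup(\bbZ+\hf)$.
\end{example}

The \emph{rectangular window} is as good as the Hann window when all positions are available \cite{AW}, but Theorem \ref{thm:rect} separates the two. For $h>0$, the set $h\bbZ$ is determining for $\PW_B$ if and only if
\[
h\le\frac1{2B}\quad\text{when }\frac1h\in\bbZ,\qquad\qquad h<\frac1B\quad\text{when }\frac1h\notin\bbZ .
\]
In the first case, $E=E_x=\hf+h\bbZ$ is symmetric about every $x\in h\bbZ$, and the claim is the WSK theorem together with its sharpness. In the second case, each $E_x$ has density $2/h$, so it is a set of uniqueness for $h<1/B$ by Jensen's formula. For $h\ge1/B$, the function $(\cos(2\pi t/h)-\cos(\pi/h))/(t^2-\frac14)$ lies in $\PW_B$ and vanishes on $E_0=-E_0$. The critical hop size is thus two or four times the value $\frac1{4B}$ provided by \cite{GLS}.

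Next, let $\phi\neq0$ be a \emph{spline} of degree at most $k$ that is continuous on $\bbR$, compactly supported and has finitely many knots. Its two end pieces vanish at the ends of the support, so they are not constant. By Theorem \ref{thm:general} and Remark \ref{rem:general}, \emph{any} $(4k+5)(2k+1)$ distinct positions are determining for $\PW$. For the triangular window, this number is $27$. The Welch and Parzen windows are also covered. A \emph{Tukey window} is constant in the middle and has raised cosine tapers of length $\rho/2$, so that $n=3$ and $d=5$. Here $65$ equispaced positions suffice, provided that the hop size $h$ satisfies $jh/\rho\notin\bbZ$ for $j=1,\dots,4$. We do not expect these numbers to be optimal. Our method does not decide whether finitely many positions suffice for windows with other ends, such as the Kaiser window.

Finally, there are windows that need not be moved at all. The following one merges the two measurements of Walker's exponential apodisation method \cite{Walker} into a single measurement.

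\begin{example}
Let $\phi(t)=(1+\rme^{2\pi t})\chi_I(t)$. Then $\{0\}$ is determining for $\PW$. We use the classical fact that $\int_\bbR\log\abs{u(t)}(1+t^2)^{-1}\dd t>-\infty$ for every non-zero entire function $u$ of exponential type that is bounded on $\bbR$ \cite[Chapter 6]{Boas}. It implies that no non-zero element of $\PW$ decays exponentially as $t\to+\infty$.

Let $f,g\in\PW$ be non-zero with equal measurements at $0$. By Lemma \ref{lem:one}, the function $p(D)g+\rme^{2\pi t}p(D-\rmi)g$ equals
\[
q(D)f+\rme^{2\pi t}q(D-\rmi)f\qquad\text{or}\qquad q(D)f^\#+\rme^{-2\pi t}q(D+\rmi)f^\# .
\]
In the second case, $p(D-\rmi)g$ decays exponentially, which is impossible. In the first case, $p(D-\rmi)g-q(D-\rmi)f$ decays exponentially and therefore vanishes. Then $p(D)g=q(D)f$ as well. Hence $r=q/p$ satisfies $r=r(\cdot-\rmi)$, so $r$ is constant and $f\sim g$.
\end{example}

\appendix

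\section{The Borel transform}\label{app:borel}

\begin{proof}[Proof of Lemma \ref{lem:borel}]
By Cauchy's estimates, there is $R>0$ such that $\abs{D^ku(t)}=O(R^k)$, locally uniformly in $t$. So the series converges for $\abs z>R$ and may be differentiated termwise in $t$. It vanishes only if all derivatives of $u$ vanish at $t$. The formula in (a) follows from $D(u^\#)=(Du)^\#$.

Shifting the summation index gives
\[
\calC_t(Du)(z)=z\,\calC_tu(z)-\frac{u(t)}{2\pi\rmi}.
\]
Hence the $t$-derivative of $\rme^{-2\pi\rmi tz}\calC_tu(z)$ is $-u(t)\rme^{-2\pi\rmi tz}$, which proves (b). Iterating the same identity shows that $p\,\calC_tu-\calC_t(p(D)u)$ is a polynomial. Since $\calC_t(p(D)u)$ vanishes at $\infty$, this proves the first part of (c). The second part follows from the first and from (a).

For (d), note that a non-zero element of $\bbK$ is asymptotic to a non-zero multiple of a power of $z$. In a finite sum $\sum_ck_ce_c$ with non-zero coefficients $k_c\in\bbK$, the term with the smallest $c$ therefore dominates as $z\to+\rmi\infty$.
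\end{proof}

\section{Translation series}\label{app:series}

\begin{proof}[Proof of Lemma \ref{lem:series}]
Let $A=\sum m_\lambda T_\lambda$ have a non-zero coefficient, and let $U\in\calM$ be non-zero. For the first assertion, it suffices to show that $AU\neq0$. Let $\lambda_1$ be the smallest index with $m_{\lambda_1}\ne0$, and choose $\delta>0$ such that $m_\lambda=0$ for $\lambda_1<\lambda<\lambda_1+\delta$. Let $\xi_0$ be the left endpoint of the essential support of $U$. On $(-\infty,\xi_0+\lambda_1+\delta)$, we have $AU=m_{\lambda_1}T_{\lambda_1}U$. This function is non-zero on a subset of positive measure, because $m_{\lambda_1}$ has only isolated zeros and poles.

For the second assertion, write $[\theta]=cT_{\lambda_0}(1-Q)$, where $c\ne0$ and $Q$ is a finite linear combination of translations by positive amounts. The lowest index of $Q^j$ tends to infinity with $j$. So $c^{-1}T_{-\lambda_0}\sum_{j\ge0}Q^j$ is a translation series, and it is the inverse of $[\theta]$.
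\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} R.~Alaifari and M.~Wellershoff. Uniqueness of STFT phase retrieval for bandlimited functions. \emph{Appl. Comput. Harmon. Anal.} 50 (2021), 34--48.

\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{CLSZ} T.~Chen, H.~Lu, W.~Sun and Y.~Zhao. STFT phase retrieval with two window functions. arXiv:2602.05210.

\bibitem{GL} P.~Grohs and L.~Liehr. Injectivity of Gabor phase retrieval from lattice measurements. \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 173--193.

\bibitem{GLS} P.~Grohs, L.~Liehr and I.~Shafkulovska. From completeness of discrete translates to phaseless sampling of the short-time Fourier transform. arXiv:2211.05687.

\bibitem{Harris} F.~J. Harris. On the use of windows for harmonic analysis with the discrete Fourier transform. \emph{Proc. IEEE} 66 (1978), 51--83.

\bibitem{Hofstetter} E.~M. Hofstetter. Construction of time-limited functions with specified autocorrelation functions. \emph{IEEE Trans. Inform. Theory} 10 (1964), 119--126.

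\bibitem{JEH} K.~Jaganathan, Y.~C. Eldar and B.~Hassibi. STFT phase retrieval: uniqueness guarantees and recovery algorithms. arXiv:1508.02820.

\bibitem{KST} M.~V. Klibanov, P.~E. Sacks and A.~V. Tikhonravov. The phase retrieval problem. \emph{Inverse Problems} 11 (1995), 1--28.

\bibitem{Walker} J.~G. Walker. The phase retrieval problem: a solution based on zero location by exponential apodization. \emph{Optica Acta} 28 (1981), 735--738.

\bibitem{Walther} A.~Walther. The question of phase retrieval in optics. \emph{Optica Acta} 10 (1963), 41--49.

\bibitem{W1} M.~Wellershoff. Sampling at twice the Nyquist rate in two frequency bins guarantees uniqueness in Gabor phase retrieval. arXiv:2206.03946.

\bibitem{W2} M.~Wellershoff. Phase retrieval of entire functions and its implications for Gabor phase retrieval. arXiv:2202.03733.

\end{thebibliography}

\end{document}
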